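# A Short Proof of the MSE Bound for the Naive Estimator in U-statistics-based Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

This note gives an elementary proof of Theorem S1 in the supplement to Chen, Wan, Zhang and Zhou (2023), hereafter "the supplement". That theorem bounds the mean squared error (MSE) of the average of local minimizers of a pairwise empirical risk. The note has four sections. Section 1 states a two-sided bound that implies the theorem, and relates it to earlier work. Section 2 explains the care needed when the score is nearly degenerate. Sections 3 and 4 contain the complete proof, whose tools are Taylor's formula and the inequalities of Jensen and Hölder.

## 1 Mean squared error of the naive estimator

Each of $K$ machines holds $n\ge2$ observations, and $N=nK$. The observations $Z_{k,i}$ and the generic copies $Z,Z'$ are i.i.d. For a loss $\ell(\theta;z,z')$ that is symmetric in $(z,z')$, with $\theta\in\Theta\subset\mathbb R^p$, put

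$$
\mathcal L_0(\theta)=\mathbb E\,\ell(\theta;Z,Z'),\qquad 
\mathcal L_n^k(\theta)=\binom n2^{-1}\sum_{i<j}\ell(\theta;Z_{k,i},Z_{k,j}).
$$

Let $\theta^*$ minimize $\mathcal L_0$. Let $\widehat\theta_n^k$ minimize $\mathcal L_n^k$ over $\Theta$, with ties broken by a fixed measurable rule. The naive estimator is $\bar\theta_N=K^{-1}\sum_k\widehat\theta_n^k$. Write

$$
\Sigma=\nabla^2\mathcal L_0(\theta^*),\qquad s(z,z')=\nabla\ell(\theta^*;z,z'),\qquad d(z,z')=\nabla^2\ell(\theta^*;z,z')-\Sigma,
$$

$$
g(z)=\mathbb E\,s(z,Z'),\qquad A=\mathbb E\|\Sigma^{-1}g(Z)\|^2 .
$$

Here $\|\cdot\|$ is the Euclidean norm of a vector or the **Frobenius** norm of a matrix, and $\|\cdot\|_{\rm op}$ is the spectral norm. Kernels inside an expectation are evaluated at $(Z,Z')$. The following conditions involve positive constants $\rho,R,\lambda,C_0$.

**(A1)** The loss is convex in $\theta$. The set $\Theta$ is compact and convex, contains the closed ball $B$ of radius $\rho$ about $\theta^*$, and lies within distance $R$ of $\theta^*$.

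**(A2)** The loss is twice differentiable on $B$, and for $\theta,\theta'\in B$,
$$\|\nabla^2\ell(\theta;z,z')-\nabla^2\ell(\theta';z,z')\|_{\rm op}\le M(z,z')\|\theta-\theta'\|,\qquad \mathbb EM^8\le C_0 .$$

**(A3)** $\Sigma\succeq\lambda I$.

**(A4)** $\mathbb E\|s\|^2+\mathbb E\|d\|^2\le C_0\,p$ and $\mathbb E\|s\|^8+\mathbb E\|d\|^8\le C_0\,p^4n^3$.

Conditions (A2) and (A4) justify differentiation under the expectation, so $\mathbb Es=0$ and $\mathbb Ed=0$. The letter $C$ denotes constants that depend only on $(\rho,R,\lambda,C_0)$, and hence not on $(K,n,N,p)$.

**Theorem 1.** *Under (A1)–(A4), for all $n\ge2$, $K\ge1$ and $p\ge1$,*

$$
\left|\,\mathbb E\|\bar\theta_N-\theta^*\|^2-\frac{4A}{N}\right|
\le C\left(\frac{pA}{n^2}+\frac pN\sqrt{\frac An}+\frac{p}{nN}+\frac{p^4}{n^4}\right). \tag{1}
$$

**Corollary 1** (Theorem S1 of the supplement). *Assume (A1)–(A4) and $n\ge3$, and set $\eta^2=p^2/n^2+p^8/n^8$. Then*

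$$
\mathbb E\|\bar\theta_N-\theta^*\|^2\le\frac{4A}N+C\Big(\frac p{n^2}+\frac{p^2}{n^3}\Big)A+C\frac{\eta\sqrt A}{\sqrt n\,K}
+C\Big(\frac{p^2\eta^2}{n^2}+\frac{p^8}{n^8K}+\frac{p\log n\log\log n}{nN}\Big).
$$

*When $p=o(n)$,*

$$
\mathbb E\|\bar\theta_N-\theta^*\|^2=\frac{4A}N+O\Big(\frac pN\sqrt{\frac An}+\frac{p^2}{n^2}+\frac{p\log n\log\log n}{nN}\Big).
$$

**Remark 1** (the conditions). Theorem S1 assumes Conditions (C1)–(C6) of the main article, together with $p^\tau=O(n^{7-\zeta})$ for some $\zeta>0$ when $\tau>0$. The supplement does not restate (C1)–(C6), and I have not been able to consult the main article. The comparison below is therefore with the conditions as the supplement's proofs use them.

The bound $R$ is drawn from (C2) just before (S.4). Convexity and the interior position of $\theta^*$ are hypotheses of Lemma 6 of Zhang, Duchi and Wainwright (2013), on which Lemma S2 rests. Condition (A2) is (C5), with the eighth moment used after (S.6), and (A3) comes from (C3).

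Condition (A4) is weaker than what the proof of Lemma 1 in the supplement takes from (C6). For the score, that proof has $\mathbb E\|s\|^{16}\le Cp^8$, which is more than enough. For the Hessian, it applies a matrix moment inequality whose inputs are $\|\mathbb Ed^2\|_{\rm op}\le C$ and a bound on $\mathbb E\|d\|_{\rm op}^{16}$. We can allow the latter to be as large as $Cn^7$. This covers a constant bound and, under the growth condition, a bound $Cp^\tau$. Indeed, $\mathbb E\|d\|^2=\operatorname{tr}\mathbb Ed^2\le Cp$ and $\|d\|\le\sqrt p\,\|d\|_{\rm op}$, so Hölder's inequality gives

$$
\mathbb E\|d\|^8\le(\mathbb E\|d\|^2)^{4/7}(\mathbb E\|d\|^{16})^{3/7}\le Cp^{4/7}(p^8n^7)^{3/7}=Cp^4n^3 .
$$

**Remark 2** (earlier work). The only earlier proof of Theorem S1 that I know is the supplement's. It adapts the analysis of Zhang, Duchi and Wainwright (2013) for losses of one observation. That analysis also supplies the local upper bounds in the recent work of Tepavčević, Jakovetić and Savić (2026). Besides Lemmas 6 and 7 of Zhang et al., the supplement uses the decoupling theorem of de la Peña, the inequalities of de Acosta and Burkholder, the matrix moment inequality of Chen, Gittens and Tropp, a higher-moment theorem for U-statistics, and an extension of U-estimation theory to diverging dimension.

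None of these results is needed here, for two reasons.

* The empirical score is only assumed to be of order $\sqrt{p/n}$, so the spectral rate $\sqrt{\log p/n}$ for the Hessian gains nothing. In Frobenius norm, the score, the Hessian and the Lipschitz constant form a single Euclidean U-statistic. Its eighth moment is bounded by multiplying out.
* The error of a local minimizer satisfies two inequalities, in terms of the norm of that statistic, that hold for *every* sample. Their expectations give the bias and the second moment directly. No tail probabilities or truncated expectations occur.

Several ingredients are borrowed. The split into bias and variance, localization by convexity, and substitution of the first-order expansion into itself all appear in Zhang et al. (2013). Rosenblatt and Nadler (2016) also study averaging through second-order expansions. The covariance formula and the permutation average in Lemma 1 are due to Hoeffding (1948, 1963). Part (ii) of that lemma is an inequality of Rosenthal (1970) type, with the classical proof for even powers. Frobenius bounds on Hessians are a familiar device when the dimension diverges; see, for example, Fan and Peng (2004).

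## 2 The case of small $A$

Theorem S1 places no lower bound on $A$, so a full proof must cover degenerate scores, for which $A=0$. Two terms arise in the supplement's argument but are absent from its conclusion.

The first is $p^2/(nN)$, which comes from dividing (S.5) by $K$. The second has order $p^2/n^3$ up to logarithms, and comes from the second-order part of the score variance in (S.6). Both are absorbed by $pA/n^2$ when $A$ has order $p$. When $A=0$, the first exceeds the stated bound for $K=1$ and $p\asymp\sqrt n$, and the second exceeds it for fixed $p$ and large $K$.

The proof below shows that the stated bound is nevertheless correct. The factor $\min(W,1)$ in (3) removes the first term, and keeping $\Sigma^{-1}DQ$ explicit in (2) removes the second. The proof also gives the lower bound implicit in the second assertion of Theorem S1.

## 3 Two lemmas and their proofs

Write $Z_i=Z_{1,i}$. For a symmetric kernel $f$, let $U_nf=\binom n2^{-1}\sum_{i<j}f(Z_i,Z_j)$ and $f_1(z)=\mathbb Ef(z,Z')$. Define the kernels

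$$
q=-\Sigma^{-1}s,\qquad \xi=(s,\ d,\ M-\mathbb EM)\in\mathbb R^{p+p^2+1},
$$

and set

$$
\Delta=\widehat\theta_n^1-\theta^*,\qquad Q=U_nq,\qquad D=U_nd,\qquad W=\|U_n\xi\|.
$$

Each of $\|U_ns\|$, $\|D\|$, $|U_nM-\mathbb EM|$ and $\lambda\|Q\|$ is at most $W$.

**Lemma 1.** *Let $f$ and $h$ be symmetric, centered, square-integrable kernels with vector or matrix values.*

*(i) If the matrix product $fh$ is defined, then*

$$
\Big\|\mathbb E[(U_nf)(U_nh)]-\frac4n\,\mathbb E[f_1(Z)h_1(Z)]\Big\|\le\frac{12}{n^2}\big(\mathbb E\|f\|^2\,\mathbb E\|h\|^2\big)^{1/2}.
$$

*(ii) If $\mathbb E\|f\|^2\le v$ and $\mathbb E\|f\|^8\le v^4n^3$, then $\mathbb E\|U_nf\|^8\le c\,(v/n)^4$ for an absolute constant $c$.*

**Lemma 2.** *Under (A1)–(A3), every sample satisfies*

$$
\|\Delta-Q+\Sigma^{-1}DQ\|\le C\big(\|Q\|^2+W^4\big), \tag{2}
$$

$$
\big|\,\|\Delta\|^2-\|Q\|^2\big|\le C\big(\min(W,1)\,\|Q\|^2+W^8\big). \tag{3}
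$$

*Proof of Lemma 1.* (i) Expand the product and fix an index pair in the first factor. In the second factor, a disjoint pair contributes zero and the same pair contributes $\mathbb E[fh]$. Each of the $2(n-2)$ pairs sharing exactly one index contributes $\mathbb E[f_1h_1]$, by conditioning on the shared observation. Thus

$$
\mathbb E[(U_nf)(U_nh)]=\frac{2(n-2)\mathbb E[f_1h_1]+\mathbb E[fh]}{\binom n2}
=\frac4n\mathbb E[f_1h_1]+\frac{\mathbb E[fh]-2\mathbb E[f_1h_1]}{\binom n2}.
$$

Both expectations in the last numerator have norm at most $(\mathbb E\|f\|^2\mathbb E\|h\|^2)^{1/2}$, and $\binom n2\ge n^2/4$.

(ii) Let $m=\lfloor n/2\rfloor\ge n/3$. The statistic $U_nf$ is the average of $m^{-1}\sum_{i\le m}f(Z_{\pi(2i-1)},Z_{\pi(2i)})$ over all permutations $\pi$ of $\{1,\dots,n\}$. Let $X_1,\dots,X_m$ be independent copies of $f(Z,Z')$. By Jensen's inequality,

$$
m^8\,\mathbb E\|U_nf\|^8\le\mathbb E\Big\|\sum_{i\le m}X_i\Big\|^8
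=\sum_{i_1,\dots,i_8}\mathbb E\big[\langle X_{i_1},X_{i_2}\rangle\cdots\langle X_{i_7},X_{i_8}\rangle\big].
$$

Group the terms by the partition of $\{1,\dots,8\}$ that records which indices coincide. A term vanishes if some index occurs exactly once. A partition with block sizes $k_1,\dots,k_r\ge2$ contributes at most $\prod_j\big(m\,\mathbb E\|f\|^{k_j}\big)$. For $2\le k\le8$, Hölder's inequality gives

$$
m\,\mathbb E\|f\|^k\le n\,v^{(8-k)/6}(v^4n^3)^{(k-2)/6}=(nv)^{k/2}.
$$

Each partition therefore contributes at most $(nv)^4$. The number of partitions is an absolute constant, and division by $m^8$ gives the claim. □

*Proof of Lemma 2.* Let $F=\mathcal L_n^1$, and fix the constants

$$
\mu=1+C_0^{1/8},\qquad \delta=\min\{\rho,\ \lambda/(4\mu)\},\qquad w=\min\{1,\ \lambda/4,\ \lambda\delta/4\}.
$$

If $W>w$, the left side of (2) is at most $R+W/\lambda+W^2/\lambda^2\le CW^4$. Likewise, the left side of (3) is at most $R^2+W^2/\lambda^2\le CW^8$.

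Now let $W\le w$. Then $U_nM\le\mu$. Since $\nabla^2F(\theta^*)=\Sigma+D$, Condition (A2) gives

$$
\|\nabla^2F(\theta)-\Sigma\|_{\rm op}\le W+\mu\|\theta-\theta^*\|\le\lambda/2\qquad\text{for }\|\theta-\theta^*\|\le\delta. \tag{4}
$$

If $\Delta\neq0$, put $u=\Delta/\|\Delta\|$ and $t=\min\{\delta,\|\Delta\|\}$. By convexity, $F$ is nonincreasing along the segment from $\theta^*$ to its minimizer $\widehat\theta_n^1$. Using (4), (A3) and $\|\nabla F(\theta^*)\|\le W$, we get

$$
0\ge u^\top\nabla F(\theta^*+tu)\ge-W+\lambda t/2 .
$$

Hence $t\le2W/\lambda<\delta$, which forces $\|\Delta\|=t\le2W/\lambda$. This bound is trivial if $\Delta=0$.

The minimizer is therefore interior, and Taylor's formula gives

$$
0=\nabla F(\widehat\theta_n^1)=U_ns+(\Sigma+D)\Delta+e,\qquad\|e\|\le\mu\|\Delta\|^2 .
$$

Multiplying by $\Sigma^{-1}$, we obtain

$$
\Delta-Q=-\Sigma^{-1}(D\Delta+e),\qquad\text{so}\qquad\|\Delta-Q\|\le\frac{W+\mu\|\Delta\|}{\lambda}\,\|\Delta\|. \tag{5}
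$$

The fraction is at most $1/2$ by (4), and at most $CW$ because $\|\Delta\|\le2W/\lambda$. These two bounds give, in turn,

$$
\|\Delta\|\le2\|Q\|,\qquad\|\Delta-Q\|\le CW\|Q\|.
$$

It follows that $\big|\|\Delta\|^2-\|Q\|^2\big|\le\|\Delta-Q\|(\|\Delta\|+\|Q\|)\le CW\|Q\|^2$. This proves (3), since $W\le1$. By (5), the left side of (2) equals

$$
\|\Sigma^{-1}\{D(\Delta-Q)+e\}\|\le C\big(W^2\|Q\|+\|Q\|^2\big)\le C\big(\|Q\|^2+W^4\big).\qquad\square
$$

## 4 Proofs of the results on the naive estimator

*Proof of Theorem 1.* Put

$$
\varepsilon=\sqrt{p/n},\qquad a=\sqrt{A/n},\qquad b=\sqrt p/n,\qquad\sigma^2=\mathbb E\|Q\|^2 .
$$

Since $A=\mathbb E\|q_1(Z)\|^2\le\mathbb E\|q\|^2\le Cp$, we have $a\le C\varepsilon$. Also $b\le\varepsilon^2$.

By (A2) and (A4), Lemma 1(ii) applies to $\xi$ with $v=Cp$. Together with Lemma 1(i) for the pairs $(q^\top,q)$ and $(d,q)$, and the Cauchy–Schwarz bound $\|\mathbb E[d_1q_1]\|\le C\sqrt{pA}$, this gives

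$$
\mathbb EW^8\le C\varepsilon^8,\qquad|\sigma^2-4a^2|\le Cb^2,\qquad\|\mathbb E[DQ]\|\le C(\varepsilon a+b^2). \tag{6}
$$

In particular, $\mathbb EW^4\le C\varepsilon^4$.

For the bias, take expectations in (2) and use $\mathbb EQ=0$:

$$
\|\mathbb E\Delta\|\le C(\varepsilon a+b^2+\sigma^2+\varepsilon^4)\le C(\varepsilon a+\varepsilon^4). \tag{7}
$$

For the second moment, let $T=\mathbb E[\min(W,1)\|Q\|^2]$. If $a\le b$, then $T\le\sigma^2\le Cb^2$. If $a>b$, then $\sigma\le Ca$, and the Cauchy–Schwarz inequality gives

$$
T\le\lambda^{-1}\mathbb E[W^2\|Q\|]\le C\varepsilon^2\sigma\le C\varepsilon^2a .
$$

In either case, (3) and (6) yield

$$
\big|\mathbb E\|\Delta\|^2-4a^2\big|\le C(\varepsilon^2a+b^2+\varepsilon^8). \tag{8}
$$

The local estimators are i.i.d., so

$$
\mathbb E\|\bar\theta_N-\theta^*\|^2=\frac1K\,\mathbb E\|\Delta\|^2+\Big(1-\frac1K\Big)\|\mathbb E\Delta\|^2 .
$$

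By (7) and (8), this differs from $4a^2/K=4A/N$ by at most

$$
C\Big(\varepsilon^2a^2+\frac{\varepsilon^2a}K+\frac{b^2}K+\varepsilon^8\Big),
$$

which is the right side of (1). □

*Proof of Corollary 1.* Since $\eta\ge p/n$,

$$
\frac pN\sqrt{\frac An}\le\frac{\eta\sqrt A}{\sqrt n\,K},\qquad\frac{p^4}{n^4}\le\frac{p^2\eta^2}{n^2}.
$$

Moreover, $\log n\log\log n\ge1/10$ for $n\ge3$, so (1) implies the first assertion. If $p\le n$, then $A\le Cp$ gives $pA/n^2+p^4/n^4\le Cp^2/n^2$, so (1) also implies the second. □
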